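# THE OPTIMAL COMPLEXITY OF THREE-OPERATOR SPLITTING FOR THE LEAST NORM ZERO UNDER AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ and $B$ be maximally monotone and let $C$ be cocoercive on an infinite-dimensional separable Hilbert space. We determine, up to absolute constants, the minimax error in computing the least norm zero of $A+B+C$ from $N$ evaluations of $C$ and of the resolvents of $A$ and $B$. We assume a global error bound for the Davis–Yin operator with a known modulus, and known bounds on the least norm zero and one of its multipliers. Under a linear error bound, some zero can be found at a linear rate, but the optimal rate for the least norm zero is $N^{-1/3}$. It deteriorates to $N^{-1/4}$ if the stepsizes are bounded away from zero. A restarted parameterized three-operator splitting algorithm attains both rates, and the lower bounds hold for all randomized methods, including inertial ones. Paramonotonicity of $A$ and $B$ improves the optimal rate to $N^{-1/2}$, and for convex minimization with unrestricted stepsizes it is $N^{-1}$.

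**Keywords.** Error bound; Least norm solution; Maximally monotone operator; Oracle complexity; Splitting algorithm.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space. We write $J_{\gamma A}=(I+\gamma A)^{-1}$ for the resolvent of a maximally monotone operator $A$ with stepsize $\gamma>0$, and $\iota_S$ for the indicator function of a set $S$. An operator $C:H\to H$ is *1-cocoercive* if $\langle Cx-Cy,x-y\rangle\ge\|Cx-Cy\|^2$ for all $x,y$. A monotone operator $A$ is *paramonotone* if $u\in Ax$, $v\in Ay$ and $\langle u-v,x-y\rangle=0$ imply $v\in Ax$. Subdifferentials of convex functions have this property.

Let $A,B$ be maximally monotone and let $C$ be 1-cocoercive. Other cocoercivity constants reduce to this case by scaling. Our problem is to

$$\text{find the point } x^* \text{ of least norm in } Z:=\operatorname{Zer}(A+B+C). \tag{1.1}$$

The Douglas–Rachford algorithm [1], for $C=0$, and the Davis–Yin algorithm [2] find a point of $Z$ that depends on the initialization. To select $x^*$, Wang and Wang [3] changed the reflection coefficient of the Douglas–Rachford algorithm. Zhang and Chen [4] extended this idea to three operators through the iteration

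$$
\begin{cases}
x_k=J_{\gamma B}z_k,\\
y_k=J_{\gamma A}\big([2-\gamma(2-\alpha)]x_k-z_k-\gamma Cx_k\big),\\
z_{k+1}=z_k+\lambda_k(y_k-x_k).
\end{cases}\tag{1.2}
$$

Under a constraint qualification, $x_k$ converges to the zero of $A+B+C+(2-\alpha)I$, and this zero tends to $x^*$ as $\alpha\uparrow2$. No rate is given in [4] for this double limit. In the experiments there, the iteration count grows rapidly as $\alpha\uparrow 2$, and an inertial term reduces it considerably. This raises three questions. How much work does (1.1) require? How should $\alpha$ and $\gamma$ be chosen? Can inertia, or any other device, do better than (1.2)?

Earlier work does not settle these questions. The strongly convergent Douglas–Rachford scheme of Boţ, Csetnek and Meier [5] finds the least norm fixed point of the splitting operator, whose image under $J_{\gamma B}$ need not be $x^*$. Upper bounds for optimization over the solutions of a monotone problem appear in [6, 7]. For convex bilevel problems, Zhang, Chen, Xu and Zhang [8] showed that zero-respecting methods cannot approximate the optimal value at a uniform rate without further assumptions, while [9] gives upper bounds under Hölderian error bounds. We know of no earlier matching bounds for (1.1) with separate access to the two resolvents.

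Let $T_{\gamma,\varepsilon}$ be the map $z_k\mapsto z_{k+1}$ in (1.2) with $\lambda_k=1$ and $\varepsilon=2-\alpha$. Thus $T:=T_{1,0}$ is the Davis–Yin operator. The Kuhn–Tucker set is

$$K:=\{(x,u):\ u\in Bx,\ -u-Cx\in Ax\},$$

and $u$ is a *multiplier* of $x$ if $(x,u)\in K$.

A *modulus* is a continuous, strictly increasing function $\varphi$ on $[0,\infty)$ such that $\varphi(0)=0$ and $\varphi(r)/r$ is nonincreasing and at least $4$. Examples are $\kappa r$ and $\kappa\max\{r,r^\theta\}$, with $\kappa\ge4$ and $0<\theta<1$. For $\rho\ge1$, let $\mathcal P(\varphi,\rho)$ be the class of triples $(A,B,C)$ for which $x^*$ exists, $\|x^*\|\le1$, some multiplier of $x^*$ has norm at most $\rho$, and

$$\operatorname{dist}(z,\operatorname{Fix}T)\le\varphi(\|z-Tz\|)\qquad\text{for all }z\in H. \tag{1.3}$$

Fix $\underline\gamma\in[0,1]$. A *query* at $z\in H$ returns one of $J_{\gamma A}z$, $J_{\gamma B}z$ or $Cz$, where $\gamma>0$ and $\gamma\ge\underline\gamma$. A *method with budget $N$* makes at most $N$ queries and outputs a point $x^N$. The queries and the output are arbitrary measurable functions of a random seed and of the earlier answers. They may depend on $\varphi$ and $\rho$. Put

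$$E_N:=\inf_{\text{methods}}\ \sup_{\mathcal P(\varphi,\rho)}\ \mathbb E\|x^N-x^*\|.$$

For $s\in(0,1]$, define

$$\varepsilon(s):=\varphi^{-1}(s^2),\qquad W(s):=\frac{\rho\,\max\{s,\underline\gamma\rho\}}{s^2\,\varepsilon(s)}.$$

**Theorem 1.1.** *Let $H$ be separable and infinite-dimensional. Let $\varphi$ be a modulus, $\rho\ge1$ and $\underline\gamma\in[0,1]$. For an integer $N\ge W(1)$, let $s(N)\in(0,1]$ be the solution of $W(s)=N$. Then*

$$\frac{s(N)}{24}\le E_N\le 800\,s(N).$$

*The upper bound is attained by restarting (1.2). The lower bound already holds for problems in which $C=0$ and $A$ is a bounded linear operator known to the method.*

For $\varphi(r)=\kappa r$, the theorem reads

$$E_N\asymp\max\Big\{\Big(\frac{\kappa\rho}{N}\Big)^{1/3},\Big(\frac{\kappa\underline\gamma\rho^2}{N}\Big)^{1/4}\Big\}, \tag{1.4}$$

where $\asymp$ denotes equality up to absolute constants. On the same class, the Davis–Yin algorithm converges linearly to some zero; see [10]. For a Hölder exponent $\theta$, the rate is $N^{-\theta/(2+\theta)}$ if $\underline\gamma=0$ and $N^{-\theta/(2+2\theta)}$ if $\underline\gamma>0$ is fixed.

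The algorithms of [4], with or without inertia, are methods in our sense. Hence no choice of inertial or relaxation parameters improves on restarted (1.2) by more than a constant factor in the worst case. The exponent can be improved only by letting the stepsize become arbitrarily small.

We also determine the complexity of two subclasses. For $\varphi(r)=\kappa r$ and $\rho=1$, the number of queries needed for a small accuracy $\delta$ has the following order.

| Operators | Stepsizes | Queries |
|---|---|---|
| maximally monotone $A,B$ | at least $1$ | $\kappa/\delta^4$ |
| maximally monotone $A,B$ | unrestricted | $\kappa/\delta^3$ |
| paramonotone $A,B$ | either | $\kappa/\delta^2$ |
| convex minimization | unrestricted | $\kappa/\delta$ |

The main contribution is the lower bound in Theorem 1.1. It uses the resisting oracle principle and max-type constraints of Nemirovsky and Yudin [11], and a triangular complementarity system similar to Murty's [12]. The additional ingredient is a pair of fast rotations in opposite directions. They cancel in $A+B$, but they limit what either resolvent can reveal at every admissible stepsize. The upper bound draws on the known fact that decreasing stepsizes accelerate strongly monotone splitting [2, 13].

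Section 2 collects preliminary lemmas. Section 3 presents the algorithm and its analysis. Section 4 proves the lower bound and shows that, for linear error bounds, constants depending on the problem cannot improve the exponents. Section 5 treats the two subclasses.

## 2. PRELIMINARIES

We use standard facts on monotone operators from [14]. In particular, $J_{\gamma A}$ and $I-J_{\gamma A}$ are nonexpansive, and adding a monotone Lipschitz operator defined on $H$ preserves maximal monotonicity.

The set $K$ is the zero set of the maximally monotone operator $(x,u)\mapsto(Ax+Cx+u)\times(B^{-1}u-x)$. Hence $K$ and its projection $Z$ are convex, and $x^*\in Z$ is characterized by

$$\langle x^*,x-x^*\rangle\ge0\qquad\text{for all }x\in Z. \tag{2.1}$$

The definitions give $\operatorname{Fix}T=\{x+u:(x,u)\in K\}$ and $J_B(\operatorname{Fix}T)=Z$.

Since $\varphi(r)/r$ is nonincreasing, so are $s^2/\varepsilon(s)$ and $s^3W(s)$. In particular, $s(N)$ is well defined. Moreover, for $\varepsilon=\varepsilon(s)$, $c\ge1$ and $r\ge0$,

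$$\varepsilon\le s^2/4,\qquad \varphi(c\varepsilon)\le cs^2,\qquad \min\{s^2r/\varepsilon,\ s^2\}\le\varphi(r). \tag{2.2}$$

**Lemma 2.1.** *Assume (1.3). If $u\in Bx$ and $v\in Ay$, then*

$$\operatorname{dist}(x,Z)\le\varphi\big(\|x-y\|+\|u+v+Cx\|\big).$$

*Proof.* For $z=x+u$ we have $J_Bz=x$ and $z-Tz=x-J_A(x-u-Cx)$. Also,

$$x-J_A(x+v)=(I-J_A)(x+v)-(I-J_A)(y+v)$$

has norm at most $\|x-y\|$. Hence $\|z-Tz\|\le\|x-y\|+\|u+v+Cx\|$. Finally, $\operatorname{dist}(x,Z)\le\operatorname{dist}(z,\operatorname{Fix}T)$. $\square$

The next estimate is a version of the averagedness inequalities in [2] and [4, Lemma 3.4].

**Lemma 2.2.** *Let $0<\gamma\le1$, $0\le\varepsilon\le\frac12$ and $C_\varepsilon=C+\varepsilon I$. Then $I-\gamma C_\varepsilon$ is nonexpansive, and*

$$\|T_{\gamma,\varepsilon}z-T_{\gamma,\varepsilon}z'\|^2\le\|z-z'\|^2-\gamma\varepsilon\|J_{\gamma B}z-J_{\gamma B}z'\|^2 .$$

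*Proof.* Let $\Delta$ denote the difference between corresponding quantities at two points, and put $c=\Delta(C_\varepsilon x)$. Cocoercivity gives

$$2\gamma\langle\Delta x,c\rangle-\gamma^2\|c\|^2\ge2\gamma(1-\gamma)\|\Delta(Cx)\|^2+2\gamma\varepsilon(1-\gamma\varepsilon)\|\Delta x\|^2\ge\gamma\varepsilon\|\Delta x\|^2. \tag{2.3}$$

This proves the first assertion.

In one step of (1.2) we have $z=x+\gamma u$, $x-y=\gamma(u+v+C_\varepsilon x)$ and $T_{\gamma,\varepsilon}z=y+\gamma u$, with $u\in Bx$ and $v\in Ay$. Put $r=\Delta x-\Delta y$. Then

$$
\begin{aligned}
\|\Delta z\|^2-\|\Delta(T_{\gamma,\varepsilon}z)\|^2
&=\|r\|^2+2\gamma\big(\langle\Delta x,\Delta u\rangle+\langle\Delta y,\Delta v\rangle+\langle\Delta x-r,c\rangle\big)\\
&\ge2\gamma\langle\Delta x,c\rangle-\gamma^2\|c\|^2 ,
\end{aligned}
$$

and (2.3) applies. $\square$

Two further results are needed only in Section 5.

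**Lemma 2.3.** [15] *If $T$ is nonexpansive and has a fixed point, the Halpern iteration $w_{k+1}=\frac1{k+2}w_0+\frac{k+1}{k+2}Tw_k$ satisfies $\|w_k-Tw_k\|\le2\operatorname{dist}(w_0,\operatorname{Fix}T)/(k+1)$.*

**Lemma 2.4.** [16, Theorem 4.4] *Let $f$ be proper, lower semicontinuous and convex, let $\psi$ be convex with $L$-Lipschitz gradient, and let $\hat y$ minimize $\Phi=f+\psi$. Then FISTA, which evaluates $\nabla\psi$ and $J_{L^{-1}\partial f}$ once per step, satisfies*

$$\Phi(y_k)-\Phi(\hat y)\le\frac{2L\|y_0-\hat y\|^2}{(k+1)^2}\qquad(k\ge1).$$

The proof in [16] is valid in any Hilbert space.

## 3. ALGORITHM AND CONVERGENCE ANALYSIS

In this section $H$ is arbitrary and $(A,B,C)\in\mathcal P(\varphi,\rho)$. No constraint qualification is imposed.

### 3.1. The restarted parameterized three-operator algorithm

**Algorithm 3.1.**

**Initialization:** Set $\bar x_0=0$.

**Iterative steps:** For $j=1,2,\dots$:

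**Step 1.** Set

$$s_j=2^{-j},\qquad \alpha_j=2-\varepsilon(s_j),\qquad\gamma_j=\max\{s_j/\rho,\ \underline\gamma\},\qquad n_j=\lceil16W(s_j)\rceil .$$

**Step 2.** Starting from $z_0=\bar x_{j-1}$, perform $n_j$ iterations of (1.2) with $\alpha=\alpha_j$, $\gamma=\gamma_j$ and $\lambda_k=1$.

**Step 3.** Set $\bar x_j=\frac1{n_j}\sum_{k=0}^{n_j-1}x_k$.

### 3.2. Convergence analysis

We compare the iterates with the solution of a problem regularized in both the primal variable and the multiplier. This avoids any assumption on the fixed points of $T_{\gamma,\varepsilon}$.

**Lemma 3.1.** *Let $s\in(0,1]$, $\varepsilon=\varepsilon(s)$, $D\ge s^2$ and $\eta=\varepsilon s^2/D^2$. Suppose that $\bar u$ lies within distance $D$ of a multiplier $u^*$ of $x^*$. Then there are $\hat x,\hat y,\hat u$ with*

$$\hat u\in B\hat x,\qquad-\hat u-C_\varepsilon\hat y\in A\hat y,\qquad\hat y-\hat x=\eta(\hat u-\bar u), \tag{3.1}$$

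*and they satisfy $\|\hat u-\bar u\|\le5D$, $\|\hat y-x^*\|\le3s$ and $\|\hat x-x^*\|\le5s$.*

*Proof.* The shifted Yosida approximation

$$\tilde By:=\bar u+\eta^{-1}\big(y-J_{\eta B}(y+\eta\bar u)\big)$$

is monotone and $\eta^{-1}$-Lipschitz. By Minty's theorem, $A+\tilde B+C_\varepsilon$ has a unique zero $\hat y$. Then (3.1) holds with $\hat u=\tilde B\hat y$ and $\hat x=J_{\eta B}(\hat y+\eta\bar u)$.

Put $X=\|\hat u-\bar u\|/D$ and $Y=\|\hat y-x^*\|/s$. Adding the monotonicity inequalities for $B$ and $A+C$ gives

$$\eta\langle\hat u-u^*,\hat u-\bar u\rangle+\varepsilon\langle\hat y,\hat y-x^*\rangle\le0 .$$

The first inner product is at least $D^2(X^2-X)$, so

$$s^2(X^2-X)+\langle\hat y,\hat y-x^*\rangle\le0. \tag{3.2}$$

In particular $\|\hat y\|^2-\|\hat y\|\le\frac14$, whence $\|\hat y\|\le2$. Also, $\|\hat y-\hat x\|=\varepsilon s^2X/D\le\varepsilon X$. Since $C$ is nonexpansive, Lemma 2.1 and (2.2) yield

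$$\operatorname{dist}(\hat y,Z)\le\varepsilon X+\varphi\big(2\varepsilon(X+1)\big)\le(3X+2)s^2 .$$

By (2.1) and $\|x^*\|\le1$, we have $\langle x^*,\hat y-x^*\rangle\ge-\operatorname{dist}(\hat y,Z)$. Thus (3.2) gives $X^2-X+Y^2\le3X+2$, that is,

$$(X-2)^2+Y^2\le6 .$$

Hence $X\le5$, $Y\le3$ and $\|\hat x-x^*\|\le3s+5\varepsilon\le5s$. $\square$

**Lemma 3.2.** *In the setting of Lemma 3.1, let $s/D\le\gamma\le1$, $n=\lceil16\gamma/\eta\rceil$ and $\bar x\in H$. Put $z_0=\bar x+\gamma\bar u$, $z_{k+1}=T_{\gamma,\varepsilon}z_k$, $x_k=J_{\gamma B}z_k$ and $\bar x^+=\frac1n\sum_{k<n}x_k$. Then*

$$\|\bar x^+-x^*\|\le\tfrac14\|\bar x-x^*\|+50s .$$

*Proof.* Let $\hat z=\hat x+\gamma\hat u$, so that $J_{\gamma B}\hat z=\hat x$. By (3.1),

$$T_{\gamma,\varepsilon}\hat z-\hat z=J_{\gamma A}(\hat x-\gamma C_\varepsilon\hat x-\gamma\hat u)-\hat x,\qquad\hat y=J_{\gamma A}(\hat y-\gamma C_\varepsilon\hat y-\gamma\hat u).$$

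As $I-\gamma C_\varepsilon$ is nonexpansive, it follows that

$$\|T_{\gamma,\varepsilon}\hat z-\hat z\|\le2\|\hat x-\hat y\|\le10\eta D=:e .$$

Put $d_k=\|z_k-\hat z\|$. Lemma 2.2 gives

$$\|z_{k+1}-T_{\gamma,\varepsilon}\hat z\|^2\le d_k^2-\gamma\varepsilon\|x_k-\hat x\|^2.$$

Therefore $d_k\le d_0+ke$, and

$$d_{k+1}^2\le d_k^2-\gamma\varepsilon\|x_k-\hat x\|^2+2e(d_0+ke)+e^2 .$$

Summation yields $\gamma\varepsilon\sum_{k<n}\|x_k-\hat x\|^2\le(d_0+ne)^2$. By convexity,

$$\|\bar x^+-\hat x\|\le\frac{d_0+ne}{\sqrt{\gamma\varepsilon n}} .$$

Since $\gamma/\eta\ge D/(\varepsilon s)\ge1$, we have $n\le17\gamma/\eta$ and $ne\le170\gamma D$. Furthermore, $d_0\le\|\bar x-\hat x\|+5\gamma D$ and $\sqrt{\gamma\varepsilon n}\ge4\gamma D/s\ge4$. Thus

$$\|\bar x^+-\hat x\|\le\tfrac14\|\bar x-\hat x\|+\tfrac{175}4s .$$

The assertion follows from $\|\hat x-x^*\|\le5s$. $\square$

**Theorem 3.1.** *For $(A,B,C)\in\mathcal P(\varphi,\rho)$ and every $J\ge1$, Algorithm 3.1 computes $\bar x_J$ with at most $60\,W(s_J)$ queries, and $\|\bar x_J-x^*\|\le100\,s_J$.*

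*Proof.* Apply Lemma 3.2 with $s=s_j$, $\bar u=0$, $D=\rho$ and $\gamma=\gamma_j$. Here $\gamma/\eta=W(s_j)$, so $n=n_j$ and

$$\|\bar x_j-x^*\|\le\tfrac14\|\bar x_{j-1}-x^*\|+50s_j. \tag{3.3}$$

The error estimate follows by induction from $\|\bar x_0-x^*\|\le1$. Each iteration uses three queries, and $W(s_{j-1})\le W(s_j)/8$. The total is therefore at most $3\cdot17\cdot\frac87W(s_J)\le60W(s_J)$. $\square$

**Remark 3.1.** Inequality (3.2) also gives $(sX)^2-sX\le\frac14$, so $\|\hat y-\hat x\|\le2\varepsilon$ when $D\ge s$. Stage $j$ therefore uses (1.3) only at one point, whose residual is at most $6\varepsilon(s_j)$. If (1.3) is assumed only for sufficiently small residuals, (3.3) still holds for large $j$, and $\limsup_j2^j\|\bar x_j-x^*\|\le100$.

## 4. THE LOWER BOUND

### 4.1. Hidden coordinates

Identify $H$ with $\mathbb R\times\ell^2\times\ell^2$ and write $x=(t,a,b)$. Let $(e_i)$ be the standard basis of $\ell^2$. Let $\Pi_i$ be the projection that keeps only the coordinates $a_k,b_k$ with $k\ge i$.

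Our problems are indexed by sequences $i_1<\dots<i_m$ of positive integers, where $m=2N$. We abbreviate $a_{[j]}=a_{i_j}$. Such a family has the *chain property with tolerance $\nu>0$* if, for each $l\le m$, the answer to every admissible query at a point $z$ with $\|\Pi_{i_l}z\|\le\nu$ depends on the sequence only through $i_1,\dots,i_l$.

**Lemma 4.1.** *If a family has the chain property with tolerance $\nu$, then for every method with budget $N$ it contains a problem on which, with probability at least $9/10$,*

$$\|x^N-x^*\|\ge\|\Pi_{i_{N+1}}x^*\|-\nu .$$

*Proof.* We may assume that exactly $N$ queries are made. Let $z^1,\dots,z^N$ be the query points and put $z^{N+1}=x^N$. We choose indices $i_l$ and decreasing events $\Omega_l$ in the space of seeds so that, on $\Omega_l$, the first $l$ answers agree for all sequences beginning with $i_1,\dots,i_l$. Let $\Omega_0$ be the whole space.

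On $\Omega_{l-1}$, the point $z^l$ and the type of query do not depend on the indices still to be chosen. Since $\Pi_iz^l\to0$ for every seed, we can choose $i_l>i_{l-1}$ so that

$$\Omega_l:=\Omega_{l-1}\cap\{\|\Pi_{i_l}z^l\|\le\nu\}$$

satisfies $\mathbb P(\Omega_{l-1}\setminus\Omega_l)\le\frac1{10(N+1)}$. The chain property continues the induction.

After step $N+1$, choose the remaining indices arbitrarily. The asserted inequality holds on $\Omega_{N+1}$. $\square$

### 4.2. The hard problems

Fix $s\in(0,1]$ and $N\ge1$. Put

$$\varepsilon=\varepsilon(s),\qquad\mu=\frac{s^2}{6\varepsilon}\ge\frac23,\qquad\sigma=s\sqrt m,\qquad\nu=\min\Big\{\frac{s^2}{8m\sigma},\frac s{100}\Big\}.$$

For $1\le j\le m$, define

$$c_j=\frac12+\frac{s^2}2\Big(1-\frac j{2m}\Big),\qquad g_j(x)=c_j-t-\sigma a_{[j]} .$$

Then

$$c_l-c_j\ge2\sigma\nu\qquad(j>l). \tag{4.1}$$

The solution set will be

$$Z_0=\{x\in S:\ g_j(x)\le0\text{ for all }j\},\qquad S=\{(t,a,b):\ t\ge\tfrac12,\ a\ge0\}.$$

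**Lemma 4.2.** *The least norm point of $Z_0$ is $x^*=(\frac12,a^*,0)$, where $a^*=\sigma^{-1}\sum_j(c_j-\frac12)e_{i_j}$. It satisfies*

$$\|a^*\|\le s/2,\qquad\|x^*\|\le1,\qquad\|\Pi_{i_{N+1}}x^*\|-\nu\ge s/7 .$$

*Proof.* Clearly $x^*\in Z_0$, and $s^2/(4\sigma)\le a^*_{[j]}\le s^2/(2\sigma)$. If $x\in Z_0$ and $t=\frac12+\tau$, then $\tau\ge0$ and $a_{[j]}-a^*_{[j]}\ge-\tau/\sigma$. Thus

$$\langle x^*,x-x^*\rangle\ge\frac\tau2-m\,\frac{s^2}{2\sigma}\,\frac\tau\sigma=0 ,$$

so $x^*$ has least norm. The bounds on $a^*_{[j]}$ give $\|a^*\|^2\le s^2/4$ and $\|\Pi_{i_{N+1}}x^*\|^2\ge s^2/32$. $\square$

We next build a monotone operator that enforces the constraints in order of priority. Put $P_0=0$ and define recursively

$$p_j=\tfrac12\big(g_j(x)/\mu-3P_{j-1}\big)_+,\qquad P_j=P_{j-1}+p_j .$$

Set

$$F_l(x)=-\Big(P_l,\ \sigma\sum_{j\le l}p_je_{i_j},\ 0\Big),\qquad F=F_m .$$

Each $F_l$ is Lipschitz and piecewise affine, and it depends only on $i_1,\dots,i_l$. By construction,

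$$p_j\ge0,\qquad g_j(x)\le\mu(2P_j+P_{j-1}),\quad\text{with equality if }p_j>0. \tag{4.2}$$

Let $G(x)=\max\{0,g_1(x),\dots,g_m(x)\}$.

**Lemma 4.3.** *The following assertions hold.*

(i) *Each $F_l$ is monotone. If $\sigma^2\le\mu/2$, then $F$ is 1-cocoercive.*

(ii) *If $x\in S$ and $v\in\partial\iota_S(x)$, then $F(x)+v=0$ if and only if $x\in Z_0$ and $v=0$.*

(iii) *If $x\in S$ and $P_m\le r$, then $G(x)\le\varphi(r)/2$.*

*Proof.* (i) The slack $w_j=\mu(2P_j+P_{j-1})-g_j$ is nonnegative, and $p_jw_j=0$. Hence $\Delta p_j\,\Delta w_j\le0$ for any two points. Using $2P_j+P_{j-1}=\frac32(P_j+P_{j-1})+\frac12p_j$ and telescoping, we obtain

$$\langle\Delta F_l,\Delta x\rangle=\sum_{j\le l}\Delta p_j\,\Delta g_j\ge\frac{3\mu}2(\Delta P_l)^2+\frac\mu2\sum_{j\le l}(\Delta p_j)^2 .$$

Since $\|\Delta F\|^2=(\Delta P_m)^2+\sigma^2\sum_j(\Delta p_j)^2$ and $\mu\ge\frac23$, both claims follow.

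(ii) All coordinates of $F(x)$ and $v$ are nonpositive, so their sum vanishes only if both do. By the recursion, $F(x)=0$ exactly when $g_j(x)\le0$ for all $j$.

(iii) We have $G(x)\le3\mu P_m\le s^2r/(2\varepsilon)$ by (4.2), and $G(x)\le s^2/2$ because $x\in S$. Now use (2.2). $\square$

**Theorem 4.1.** *Let $H$ be separable and infinite-dimensional, $s\in(0,1]$ and $1\le N\le W(s)/12$. For every method with budget $N$, there is a problem in $\mathcal P(\varphi,\rho)$ on which $\|x^N-x^*\|\ge s/7$ with probability at least $9/10$. In this problem $C=0$, and $A$ is a bounded linear operator independent of the method.*

*Proof.* Let $Q(t,a,b)=(0,-b,a)$ and $\omega=\rho/s\ge1$. Define

$$A=-\omega Q,\qquad B=\omega Q+F+\partial\iota_S,\qquad C=0 .$$

Since $Q$ is skew, $A$ and $B$ are maximally monotone.

**Step 1: the solutions.** By Lemma 4.3(ii), $Z=Z_0$. The multiplier of $x\in Z$ is $\omega Qx$, so $\operatorname{Fix}T=(I+\omega Q)Z_0$. Lemma 4.2 gives $\|x^*\|\le1$ and $\|\omega Qx^*\|=\omega\|a^*\|\le\rho$.

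**Step 2: the error bound.** Let $z\in H$ and $x=J_Bz\in S$. Then $z=(I+\omega Q)x+w$ with $w\in F(x)+\partial\iota_S(x)$. This vector has the form $w=-(\tau,q,0)$ with $\tau\ge P_m$. Since $2x-z=(I-\omega Q)x-w$ and $J_A=(I-\omega Q)^{-1}$,

$$z-Tz=(I-\omega Q)^{-1}w,\qquad r^2:=\|z-Tz\|^2=\tau^2+\frac{\|q\|^2}{1+\omega^2}.$$

The point $x'=x+(G(x),0,q/\omega)$ belongs to $Z_0$, because $Z_0$ places no restriction on $b$. Moreover,

$$(I+\omega Q)x'-z=\big(G(x)+\tau,\ 0,\ q/\omega\big).$$

Using $1+\omega^2\le2\omega^2$, $P_m\le r$ and Lemma 4.3(iii), we find

$$\operatorname{dist}(z,\operatorname{Fix}T)\le G(x)+\sqrt2\,r\le\varphi(r).$$

Thus every problem of the family lies in $\mathcal P(\varphi,\rho)$.

**Step 3: the chain property.** The assumption on $N$ gives

$$\sigma^2=2Ns^2\le\frac{s^2W(s)}6=\mu\max\{\omega,\ \underline\gamma\omega^2\}.$$

Every admissible stepsize satisfies $\gamma^{-1}+\gamma\omega^2\ge\max\{\omega,\underline\gamma\omega^2\}$. Hence

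$$\frac{\gamma\sigma^2}{1+\gamma^2\omega^2}\le\mu. \tag{4.3}$$

Only queries to $B$ depend on the indices. Let $z=(t^0,a^0,b^0)$ satisfy $\|\Pi_{i_l}z\|\le\nu$, and let $x=(t,a,b)=J_{\gamma B}z$. The last component of the resolvent equation is $b=b^0-\gamma\omega a$. Substituting it into the second component and using the constraint $a\ge0$ gives

$$a_{[l]}=\frac{\big(a^0_{[l]}+\gamma\omega b^0_{[l]}+\gamma\sigma p_l\big)_+}{1+\gamma^2\omega^2},$$

where $p_l$ is evaluated at $x$. By the Cauchy–Schwarz inequality and (4.3), $\sigma a_{[l]}\le\sigma\nu+\mu p_l$. For $j>l$, the inequality $a_{[j]}\ge0$ together with (4.1) and (4.2) now gives

$$g_j(x)\le c_l-t-\sigma\nu\le g_l(x)+\mu p_l\le3\mu P_l\le3\mu P_{j-1}.$$

Hence $p_j=0$ for all $j>l$, and $F(x)=F_l(x)$. It follows that $x$ is the value at $z$ of the resolvent, with stepsize $\gamma$, of the maximally monotone operator $\omega Q+F_l+\partial\iota_S$. This value depends only on $i_1,\dots,i_l$.

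Lemmas 4.1 and 4.2 complete the proof. $\square$

*Proof of Theorem 1.1.* Write $s=s(N)$. Since $W(s/3)\ge27N$, Theorem 4.1 applies with $s/3$ and gives $E_N\ge\frac9{10}\cdot\frac s{21}\ge\frac s{24}$.

For the upper bound, choose an integer $J$ with $4s\le2^{-J}<8s$. If $J\le0$, the output $0$ has error at most $1<8s$. Otherwise $60W(2^{-J})\le\frac{60}{64}N$, and Theorem 3.1 gives an error of at most $800s$. $\square$

### 4.3. A single hard problem

The problem in Theorem 4.1 depends on $N$. For linear error bounds, one problem can serve for infinitely many $N$, if $A$ is allowed to be unbounded.

**Corollary 4.1.** *Let $H$ be separable and infinite-dimensional, let $\varphi(r)=\kappa r$ with $\kappa\ge4$, and let $\rho=1$. Consider a method that runs indefinitely and outputs $x^N$ after $N$ queries. For every positive sequence $\theta_N\to0$, there is a problem in $\mathcal P(\varphi,1)$ such that, with probability at least $9/10$,*

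$$\limsup_{N\to\infty}\frac{\|x^N-x^*\|}{\theta_N\,s(N)}=\infty .$$

*Proof.* Choose integers $W(1)\le N_1<N_2<\cdots$ with $\theta_{N_k}\le4^{-k}$. Write $H=\bigoplus_{k\ge1}H_k$, where each $H_k$ is a copy of $\mathbb R\times\ell^2\times\ell^2$. On $H_k$ take the family of Theorem 4.1 with $N=N_k$ and $s=s(N_k)/3$, and denote its tolerance by $\nu_k$. Rescale each of its operators $M$ to $x\mapsto2^{-k}M(2^kx)$. This preserves the linear error bound, and it multiplies solutions, multipliers and the tolerance by $2^{-k}$.

Let $A$ and $B$ be the direct sums of the rescaled operators. The blockwise least norm zeros and their multipliers form vectors $x^*,u^*\in H$ of norm at most $1$, and $(x^*,u^*)\in K$. By nonexpansiveness and comparison with $x^*\pm\gamma u^*$, the blockwise resolvents map $H$ into $H$. Thus $A$ and $B$ are maximally monotone, and their resolvents act blockwise. The point $x^*$ is the least norm zero. Summing the squared error bounds over the blocks proves (1.3).

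Now run the induction of Lemma 4.1 in all blocks at once. At step $l$, on the event retained so far, the $l$th query and the output $x^{l-1}$ are determined by the indices already chosen. In each block $k$ with $l\le2N_k$, choose the $l$th index so large that the $k$th components of both points have tails of norm at most $2^{-k}\nu_k$, except on an event of probability at most $2^{-k-l}/10$. The chain property then fixes the $l$th answer in these blocks. In the other blocks all indices are already chosen.

The total discarded probability is at most $1/10$. On the remaining event,

$$\|x^{N_k}-x^*\|\ge2^{-k}s(N_k)/21\qquad\text{for every }k.$$

Since $\theta_{N_k}\le4^{-k}$, the assertion follows. $\square$

## 5. PARAMONOTONE AND CONVEX PROBLEMS

In Section 4, different zeros can have different multipliers, and a method must locate the multiplier belonging to $x^*$. Paramonotonicity removes this difficulty, because it makes $K$ a product set. For two operators this was shown in [17].

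**Lemma 5.1.** *Let $(A,B,C)\in\mathcal P(\varphi,1)$ with $A,B$ paramonotone, and let $s=2^{-J}$ with $J\ge1$. Using $O(s/\varepsilon(s))$ queries with stepsize $1$, one can compute a point $\bar u$ within distance $s^2$ of a multiplier of $x^*$.*

*Proof.* For two pairs in $K$, the numbers

$$\langle\Delta x,\Delta u\rangle,\qquad\langle\Delta x,-\Delta u-\Delta(Cx)\rangle,\qquad\langle\Delta x,\Delta(Cx)\rangle$$

are nonnegative and add up to zero. Hence all of them vanish. Cocoercivity gives $\Delta(Cx)=0$, and paramonotonicity then shows that the multipliers can be exchanged. Thus every point of $(I-J_B)(\operatorname{Fix}T)$ is a multiplier of $x^*$.

The operator $T$ is nonexpansive by Lemma 2.2. If $\operatorname{dist}(w_0,\operatorname{Fix}T)\le2d$, then Lemma 2.3 and (1.3) show that $\lceil4d/\varphi^{-1}(d)\rceil$ Halpern steps reduce this distance to at most $d$. Start at $0$ and restart with $d=1,\frac12,\dots,s^2$. Each of these $2J+1$ rounds takes at most $5s^2/\varepsilon(s)$ steps, and $(2J+1)s\le2$. For the final point $w$, take $\bar u=w-J_Bw$. $\square$

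**Theorem 5.1.** *Let $H$ be separable and infinite-dimensional, let $\varphi$ be a modulus, and let $\rho=1$ and $s\in(0,1]$.*

(i) *Restrict $\mathcal P(\varphi,1)$ to paramonotone $A$ and $B$. For every $\underline\gamma\in[0,1]$, if $N=1/\varepsilon(s)$, then $E_N\asymp s$.*

(ii) *Restrict $\mathcal P(\varphi,1)$ to $A=\partial f_1$, $B=\partial f_2$ and $C=\nabla f_3$, with proper, lower semicontinuous, convex $f_i$. If $\underline\gamma=0$ and $N=s/\varepsilon(s)$, then $E_N\asymp s$.*

*Proof.* Let $V(s)=1/\varepsilon(s)$ in case (i) and $V(s)=s/\varepsilon(s)$ in case (ii). In both cases $sV(s)$ is nonincreasing. As in the proof of Theorem 1.1, it therefore suffices to show two things. First, $O(V(s))$ queries give error $O(s)$ when $s=2^{-J}$. Second, for an absolute constant $c>0$ and every $s\in(0,1]$, a budget $1\le N\le cV(s)$ forces an expected error of at least $cs$.

**Upper bounds.** Compute $\bar u$ by Lemma 5.1, set $\bar x_0=0$, and run stages $j=1,\dots,J$ with $s_j=2^{-j}$ and $\varepsilon_j=\varepsilon(s_j)$.

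In case (i), apply Lemma 3.2 with $D=s_j$ and $\gamma=1$. Stage $j$ takes $\lceil16/\varepsilon_j\rceil$ iterations, and (3.3) holds.

In case (ii), apply Lemma 3.1 with $D=s_j^2$, so that $\eta=\varepsilon_j/s_j^2\le\frac14$. The operator $\tilde B$ is the gradient of a translated Moreau envelope of $f_2$. Hence $\tilde B+C_{\varepsilon_j}=\nabla\psi$, where $\psi$ is $\varepsilon_j$-strongly convex and $\nabla\psi$ is $2/\eta$-Lipschitz. The point $\hat y$ minimizes $f_1+\psi$. By Lemma 2.4 and strong convexity,

$$\|y_k-\hat y\|\le\frac{2\sqrt2\,s_j}{\varepsilon_j(k+1)}\,\|y_0-\hat y\| .$$

Take $y_0=\bar x_{j-1}$, $k=\lceil12s_j/\varepsilon_j\rceil$ and $\bar x_j=y_k$. Since $\|\hat y-x^*\|\le3s_j$, inequality (3.3) holds again.

In both cases the final error is at most $100s$, and the costs sum geometrically to $O(V(s))$.

**Lower bound in (i).** Let $N\le1/(24\varepsilon)$, where $\varepsilon=\varepsilon(s)$. In the notation of Section 4, take

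$$A=0,\qquad B=\partial\iota_S,\qquad C=F .$$

Then $\sigma^2\le\mu/2$, so $C$ is 1-cocoercive. By Lemma 4.3(ii), $K=Z_0\times\{0\}$.

Let $x=J_Bz$. Then $z-Tz=(z-x)+F(x)$, and both summands have nonpositive coordinates. With $r=\|z-Tz\|$, this gives $\|z-x\|\le r$ and $P_m\le r$. Since $x+(G(x),0,0)\in Z_0$,

$$\operatorname{dist}(z,\operatorname{Fix}T)\le r+G(x)\le\varphi(r).$$

Only $C$ depends on the indices. If $\|\Pi_{i_l}z\|\le\nu$ and $j>l$, then (4.1) and (4.2) give $g_j(z)\le g_l(z)\le3\mu P_l$, with $P_l$ evaluated at $z$. Hence $F(z)=F_l(z)$, and Lemmas 4.1 and 4.2 apply.

**Lower bound in (ii).** Following [18], we divide the links of a chain between two functions. We add an approximate monotonicity constraint so that the error bound holds for every modulus.

Let $N\le s/(16\varepsilon)$ and $m=2N$. Put

$$d=\frac s{4\sqrt m},\qquad\xi=\frac d{2m},\qquad\sigma=s\sqrt m=4md,$$

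and use the convention $a_{[0]}=d$. For $k\in\{0,1\}$, let

$$R_k(a)=\sigma\sum_{1\le j\le m,\ j\equiv k\ (\mathrm{mod}\ 2)}\big(a_{[j-1]}-a_{[j]}-\xi\big)_+ .$$

Links of equal parity involve disjoint coordinates, so $R_k$ is $L$-Lipschitz with $L=\sigma\sqrt m=2Ns$. By (2.2), $1+L\le3s^2/(8\varepsilon)$. Define

$$f_1(x)=\varepsilon\big(\tfrac12+R_0(a)-t\big)_+,\qquad f_2=\iota_{S'},\qquad f_3=0,$$

where

$$S'=\big\{x:\ a\ge0,\quad a_{[j]}\le a_{[j-1]}+\xi\ \ (1\le j\le m),\quad t\ge\tfrac12+R_1(a)\big\}.$$

Since $f_1$ is continuous, $Z=\{x\in S':f_1(x)=0\}$. Every point of $Z$ has the multiplier $0$, so $Z\subset\operatorname{Fix}T$.

*The least norm zero.* The point $x^*=(\frac12,\sum_j(d-j\xi)e_{i_j},0)$ belongs to $Z$. If $x\in Z$ and $t=\frac12+\tau$, then $R_0(a)+R_1(a)\le2\tau$, so $a_{[j]}\ge d-j\xi-2\tau/\sigma$. Therefore

$$\langle x^*,x-x^*\rangle\ge\frac\tau2-\frac{2md\,\tau}\sigma=0 .$$

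Thus $x^*$ is the least norm zero. It satisfies $\|x^*\|\le1$ and $\|\Pi_{i_{N+1}}x^*\|\ge d\sqrt N/2\ge s/12$.

*The error bound.* Let $x=J_Bz$, $u=z-x$, $y=J_A(x-u)$ and $v=x-u-y\in\partial f_1(y)$. Then

$$r:=\|z-Tz\|=\|x-y\|=\|u+v\|.$$

We have $v=\vartheta(-1,\zeta,0)$ with $0\le\vartheta\le\varepsilon$ and $\|\zeta\|\le L$, and $\vartheta=\varepsilon$ if $f_1(y)>0$. The first coordinate of $u$ is nonpositive, because $S'$ is stable under increasing $t$. Hence $\vartheta\le r$, and (2.2) gives

$$\|u\|\le r+(1+L)\min\{r,\varepsilon\}\le r+\tfrac38\varphi(r).$$

Put $G'=f_1(x)/\varepsilon$, so that $x+(G',0,0)\in Z$. Since $x\in S'$,

$$G'\le R_0(a)\le\sigma\sum_{j=1}^m\big(a_{[j-1]}-a_{[j]}+\xi\big)\le\tfrac32\sigma d=\tfrac38s^2 .$$

If $r<\varepsilon$, then $\vartheta<\varepsilon$, so $f_1(y)=0$ and $G'\le(1+L)r$. In either case, (2.2) gives $G'\le\frac38\varphi(r)$. Consequently,

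$$\operatorname{dist}(z,\operatorname{Fix}T)\le\|u\|+G'\le r+\tfrac34\varphi(r)\le\varphi(r).$$

*The chain property.* Let $\nu'=\min\{\xi/2,s/100\}$ and suppose that $\|\Pi_{i_l}z\|\le\nu'$. Define $f_{1,l}$ and $S'_l$ by keeping only the links and the constraints $a_{[j]}\le a_{[j-1]}+\xi$ with $j\le l$, together with $a\ge0$. They depend only on $i_1,\dots,i_l$, and $f_{1,l}\le f_1$, $S'_l\supset S'$.

Let $x=J_{\gamma\partial f_{1,l}}z$. An even link with $j>l$ involves only coordinates absent from $f_{1,l}$. These equal the corresponding coordinates of $z$, so they have absolute value at most $\nu'$ and the link vanishes. Hence $f_1(x)=f_{1,l}(x)$. As $f_{1,l}\le f_1$, it follows that $x=J_{\gamma A}z$.

Now let $x$ be the projection of $z$ onto $S'_l$. For $j>l$, the coordinate $a_{[j]}$ is the positive part of the corresponding coordinate of $z$, so it lies in $[0,\nu']$. If $l$ is even, then $a_{[l]}$ is subject only to $0\le a_{[l]}\le a_{[l-1]}+\xi$, so it also lies in $[0,\nu']$. Thus all omitted constraints hold and all omitted odd links vanish. Hence $x\in S'$, and $x=J_{\gamma B}z$ for every $\gamma>0$.

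Lemma 4.1 now gives an error of at least $s/12-s/100\ge s/14$ with probability at least $9/10$. $\square$

## REFERENCES

[1] P.L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM J. Numer. Anal.* 16 (1979), 964–979.

[2] D. Davis, W. Yin, A three-operator splitting scheme and its optimization applications, *Set-Valued Var. Anal.* 25 (2017), 829–858.

[3] D. Wang, X. Wang, A parameterized Douglas–Rachford algorithm, *Comput. Optim. Appl.* 73 (2019), 839–869.

[4] C. Zhang, J. Chen, A parameterized three-operator splitting algorithm and its expansion, *J. Nonlinear Var. Anal.* 5 (2021), 211–226.

[5] R.I. Boţ, E.R. Csetnek, D. Meier, Inducing strong convergence into the asymptotic behaviour of proximal splitting algorithms in Hilbert spaces, *Optim. Methods Softw.* 34 (2019), 489–514.

[6] H.D. Kaushik, F. Yousefian, A method with convergence rates for optimization problems with variational inequality constraints, *SIAM J. Optim.* 31 (2021), 2171–2198.

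[7] R.I. Boţ, E. Chenchene, D.A. Hulett, Fast diagonal methods for convex optimization over monotone inclusions, arXiv:2612.00366, 2026.

[8] H. Zhang, L. Chen, J. Xu, J. Zhang, Functionally constrained algorithm solves convex simple bilevel problems, arXiv:2409.06530, 2024.

[9] P. Chen, X. Shi, R. Jiang, J. Wang, Penalty-based methods for simple bilevel optimization under Hölderian error bounds, arXiv:2402.02155, 2024.

[10] H.H. Bauschke, D. Noll, H.M. Phan, Linear and strong convergence of algorithms involving averaged nonexpansive operators, *J. Math. Anal. Appl.* 421 (2015), 1–20.

[11] A.S. Nemirovsky, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[12] K.G. Murty, Computational complexity of complementary pivot methods, *Math. Programming Stud.* 7 (1978), 61–73.

[13] A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *J. Math. Imaging Vision* 40 (2011), 120–145.

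[14] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Second Edition, Springer, 2017.

[15] F. Lieder, On the convergence rate of the Halpern-iteration, *Optim. Lett.* 15 (2021), 405–418.

[16] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM J. Imaging Sci.* 2 (2009), 183–202.

[17] H.H. Bauschke, R.I. Boţ, W.L. Hare, W.M. Moursi, Attouch–Théra duality revisited: paramonotonicity and operator splitting, *J. Approx. Theory* 164 (2012), 1065–1084.

[18] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, *Advances in Neural Information Processing Systems* 29, 2016.
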